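\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\begin{center}
{\bfseries The limits of convex cost functions for non-negative matrix factorization\\ under signal-dependent noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
Generalized dual Kullback-Leibler divergence was proposed for non-negative matrix factorization because it is convex in the fitted value for every Tweedie noise model. The best worst-case statistical efficiency available to any cost with this property is determined here. Among Tweedie models for non-negative data, a convex cost can retain a fixed fraction of the Fisher information only for Poisson noise and for gamma noise of shape $\nu>2$. In the latter case an optimal cost is found explicitly, together with monotone multiplicative updates. At $\nu=3$ its efficiency is about $0.91$, against $1/3$ for dual divergence. For every other model, the best efficiency tends to zero as the dynamic range $R$ of the signal grows, and its order is found up to a constant factor. The order is $R^{-1/2}\log R$ for exponential noise, $R^{-3/2}\log R$ for inverse Gaussian noise, and $(\log\log R)^2/\log R$ at the critical shape $\nu=2$.

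\section{Tweedie models and convex costs}
The {\it Tweedie model} with index $\alpha\ge1$ and dispersion $\phi>0$ is the natural exponential family $\{P_\mu:\mu>0\}$ on $[0,\infty)$ with mean $\mu$ and variance $\phi\mu^\alpha$ (J\o rgensen, 1997). It comprises the Poisson ($\alpha=1$), compound Poisson ($1<\alpha<2$), gamma ($\alpha=2$) and tilted positive stable ($\alpha>2$) models, with the inverse Gaussian at $\alpha=3$. These are all the Tweedie models for non-negative data. In the gamma model we write $\nu=1/\phi$ for the shape. The densities satisfy
\begin{equation}\label{eq:score}
\frac{\partial}{\partial\mu}\log p_\mu(v)=I(\mu)(v-\mu),\qquad I(\mu)=\frac1{\phi\mu^\alpha},
\end{equation}
where $I$ is the Fisher information, and $P_\mu$ increases stochastically with $\mu$. Throughout, $Y$ has law $P_\mu$ under $E_\mu$.

For $\alpha>1$, put $\kappa=1/(\alpha-1)$ and $x=x(\mu)=\phi(\alpha-1)\mu^{\alpha-1}$. The natural parameter is $-1/x$, and $Y$ is distributed as the sum of the points of a Poisson process on $(0,\infty)$ with intensity
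\begin{equation}\label{eq:levy}
\Pi_\mu(dy)=\frac{\mu}{\Gamma(\kappa)x^\kappa}\,y^{\kappa-2}e^{-y/x}\,dy .
\end{equation}
The factor $\mu/x^\kappa$ does not depend on $\mu$. When $\alpha>2$, so that $0<\kappa<1$, the law $P_\mu$ has a positive density on $(0,\infty)$, and for a constant $c_0=c_0(\alpha,\phi)>0$,
\begin{equation}\label{eq:laplace}
E_\mu e^{-sY}=\exp\left\{-c_0\left[(s+1/x)^{1-\kappa}-x^{\kappa-1}\right]\right\},\qquad s\ge0 .
\end{equation}

A {\it convex cost} is a finite function $\ell(v,m)$ of an observation $v$ and a fitted value $m>0$ that is convex in $m$. We represent it by its {\it score} $\psi(v,m)$, a Borel choice of subgradient in $m$. Scores are non-decreasing in $m$. Conversely, every Borel function that is non-decreasing in $m$ integrates to a convex cost; if it is given only for $m$ in a compact interval, we first continue it by its end values. Let $J\subseteq(0,\infty)$ be a non-degenerate interval of possible means. We call $\psi$ {\it calibrated} on $J$ if
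\begin{equation}\label{eq:cal}
E_\mu\psi(Y,\mu)=0\quad\text{and}\quad0<E_\mu\psi(Y,\mu)^2<\infty\qquad\text{for all }\mu\in J .
\end{equation}
The first condition is Fisher consistency: the true mean minimizes the expected cost. We assume no smoothness, no homogeneity and no monotonicity in $v$, and the cost may depend on $\alpha$, $\phi$ and $J$. Replacing $m$ by a constant multiple preserves convexity, so costs that are consistent up to a known factor are covered after rescaling.

Two families are of particular interest. The {\it $\beta$-divergence} has score $m^{\beta-2}(m-v)$. It yields maximum likelihood when $\beta=2-\alpha$, but it is convex only for $1\le\beta\le2$ (F\'evotte \& Idier, 2011). The case $\beta=1$ is Kullback-Leibler ($KL$) divergence, with score $\psi_{KL}(v,m)=1-v/m$. The {\it generalized dual $KL$ divergence} of order $\alpha$ (Devarajan, 2019) has score
\begin{equation}\label{eq:dual}
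\psi^d_\alpha(v,m)=\frac{v^{1-\alpha}-m^{1-\alpha}}{\alpha-1},
\end{equation}
read as $\log(m/v)$ when $\alpha=1$. It is convex in $m$ for every $\alpha$.

\section{Motivating a lower bound for convex costs in NMF}
In non-negative matrix factorization (NMF), a $p\times n$ matrix $V$ is approximated by a product $WH$ of non-negative matrices, chosen to minimize $\sum_{i,j}\ell(V_{ij},(WH)_{ij})$. If $\ell$ is convex, the problem is convex in each factor separately. Devarajan \& Cheung (2014) used dual divergence for the gamma and inverse Gaussian models, and Devarajan (2019) used its convexity to obtain one monotone algorithm for all $\alpha$. Hood \& Schein (2026) and James et al.\ (2026) have since derived multiplicative updates for wider classes of costs and factorizations. A monotone algorithm does not tell us how accurately the minimizer estimates the signal. We ask how much accuracy dual divergence gives up, and how much of it another convex cost could recover.

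The closest earlier work is that of Feng et al.\ (2024), who found the most efficient convex function of the residual in linear regression with identically distributed errors. Its derivative is the projection of the likelihood score onto the monotone functions. Its efficiency is positive whenever the Fisher information is finite, and is about $0.878$ for Cauchy errors. Compton \& Schramm (2026) proved a barrier to exact recovery by convex functions of the residual in a planted regression model. With signal-dependent noise the cost is a function of two variables, and convexity ties together its behavior at signal levels that have different noise distributions. We show that this can force the efficiency to zero. We borrow the projection idea of Feng et al.\ in Step 2 of the proof of Theorem \ref{thm:gamma}.

Suppose that the $V_{ij}$ are independent with laws $P_{\mu_{ij}}$, where $\mu_{ij}=(WH)_{ij}\in J$. For a calibrated score define
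\begin{equation}\label{eq:AB}
A(\mu)=E_\mu\left[\psi(Y,\mu)(\mu-Y)\right],\qquad B(\mu)=\phi\mu^\alpha E_\mu\psi(Y,\mu)^2 .
\end{equation}
For regular $\psi$, differentiating (\ref{eq:cal}) shows that $I(\mu)A(\mu)$ is the expected second derivative of the cost. Let the columns of $U$ form a basis of the tangent space $\{\dot WH+W\dot H\}\subseteq\mathbb R^{pn}$. For a function $F$ on $J$, write
$$[F]=U^{\top}\mathrm{diag}\big(I(\mu_{ij})F(\mu_{ij})\big)U .$$
Then $[1]$ is the Fisher information matrix, and $[A][B]^{-1}[A]$ is the information of Godambe (1960), the inverse of the usual sandwich covariance. The {\it efficiency} $\eta(\psi,J)$ is the largest $\eta\ge0$ such that
\begin{equation}\label{eq:eff}
[A][B]^{-1}[A]\succeq\eta\,[1]
\end{equation}
for all positive $W$ and $H$, of any size and rank, whose product has its entries in $J$. Thus $1/\eta(\psi,J)$ is the largest factor by which the cost inflates an asymptotic variance relative to maximum likelihood. Let $\eta^*(J)$ be the supremum of $\eta(\psi,J)$ over all calibrated convex costs.

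Our results are summarized below. The interval is $J_R=[1/R,1]$ for $\alpha<2$ and $J_R=[1,R]$ for $\alpha\ge2$. The symbol $\asymp$ denotes equality up to constant factors as $R\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Model & Dual divergence of order $\alpha$ & Best convex cost, $\eta^*(J_R)$\\
\hline
$\alpha=1$ & infinite at $v=0$ & $1$\\
$1<\alpha<2$ & infinite at $v=0$ & $\asymp R^{-(\alpha-1)}\log R$\\
$\alpha=2,\ \nu>2$ & $1-2/\nu$ after rescaling & $\to\eta_\nu\in(1-2/\nu,1)$\\
$\alpha=2,\ \nu=2$ & score not square integrable & $\asymp(\log\log R)^2/\log R$\\
$\alpha=2,\ \nu<2$ & score not square integrable & $\asymp R^{-(1-\nu/2)}\log R$\\
$\alpha>2$ & not Fisher consistent & $\asymp R^{-\alpha/2}\log R$\\
\hline
\end{tabular}
\end{center}
Since $\eta^*(J)$ cannot increase when $J$ is enlarged, it follows that $\eta^*((0,\infty))>0$ if and only if $\alpha=1$, or $\alpha=2$ and $\nu>2$.

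\section{Measuring efficiency}
We first reduce (\ref{eq:eff}) to a scalar inequality.

\begin{lemma}\label{lem:scalar}
For a calibrated score $\psi$ and $\eta>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\eta(\psi,J)\ge\eta$.
\item[(b)] Inequality (\ref{eq:eff}) holds whenever $H=(1,1)$ and $W$ is a single column taking at most two values in $J$.
\item[(c)] After multiplying $\psi$ by a positive constant,
\begin{equation}\label{eq:scalar}
2A(\mu)-B(\mu)\ge\eta\qquad\text{for all }\mu\in J .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Multiplying $\psi$ by $c>0$ replaces $(A,B)$ by $(cA,c^2B)$ and leaves (\ref{eq:eff}) unchanged. Expanding $([A]-[B])[B]^{-1}([A]-[B])\succeq0$ gives $[A][B]^{-1}[A]\succeq[2A-B]$. Hence (c) implies (a), which clearly implies (b).

Next, $A\ge0$. Indeed, by monotonicity and (\ref{eq:cal}), $E_{\mu'}\psi(Y,\mu)$ is at most $0$ for $\mu'>\mu$ in $J$ and at least $0$ for $\mu'<\mu$ in $J$. Its derivative at $\mu'=\mu$ is $-I(\mu)A(\mu)$, because $dP_{\mu'}/dP_\mu$ is differentiable there in $L^2(P_\mu)$.

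Assume (b), and let $W$ have $p_1$ entries $\mu_1$ and $p_2$ entries $\mu_2$. The tangent space is spanned by the matrices with equal columns and by $W(1,-1)$. These two parts are orthogonal for every form $[F]$. On the second part, (\ref{eq:eff}) reads
\begin{equation}\label{eq:two}
\bar A^2/\bar B\ge\eta,\qquad \bar A=\sum_{s=1}^2\pi_sA(\mu_s),\quad\bar B=\sum_{s=1}^2\pi_sB(\mu_s),
\end{equation}
with probability weights $\pi_s\propto p_s\mu_s^2I(\mu_s)$. These weights are dense, so (\ref{eq:two}) holds for all $\pi$. Now $\bar A^2/\bar B$ is the maximum of $2c\bar A-c^2\bar B$ over $0\le c\le\max_sA(\mu_s)/B(\mu_s)$. This expression is concave in $c$ and linear in $\pi$. By the minimax theorem, the compact intervals
$$\{c\ge0:2cA(\mu)-c^2B(\mu)\ge\eta\},\qquad\mu\in J,$$
intersect pairwise. They therefore have a common point, which is positive since $\eta>0$. This gives (c).
\end{proof}

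We use two consequences repeatedly. First, $A^2\le B$ by the Cauchy-Schwarz inequality, so (\ref{eq:scalar}) implies
\begin{equation}\label{eq:bounds}
\eta/2\le A\le2,\qquad B\le2A\le4 .
\end{equation}
Second, by considering $\psi/K$ we obtain
\begin{equation}\label{eq:suff}
A\ge\delta>0\ \text{ and }\ B\le KA\ \text{ on }J\quad\Longrightarrow\quad\eta(\psi,J)\ge\delta/K .
\end{equation}

Low efficiency forces large errors even if the cost is not smooth and $W$ is known. The proof shows that $\eta(\psi,J)$ is the infimum of $\bar A^2/\bar B$ over the columns $W$ in (b). Take $N$ independent copies of a data column with mean $hW$, and let $\hat h$ minimize the total cost. The sum $S_N$ of the terms $W_i\psi(V_i,W_i)$ is a subgradient at $h=1$, so $S_N>0$ forces $\hat h\le1$. Put $s_N=(N\sum_iW_i^2I(W_i))^{-1/2}$, the Cram\'er-Rao standard error. If $h=1+us_N$ with $u>0$, Le Cam's third lemma (van der Vaart, 1998, Chapter 6) gives $P(S_N>0)\to\Phi(-u\bar A/\sqrt{\bar B})$, where $\Phi$ is the standard normal distribution function. Hence, for any $\eta>\eta(\psi,J)$, there is a rank-one problem in which the error is at least $\eta^{-1/2}s_N$ with probability at least $\Phi(-1)-o(1)$.

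For $\beta$-divergence we have $A=\phi\mu^{\alpha+\beta-2}$ and $B=A^2$. For $1\le\beta\le2$, Lemma \ref{lem:scalar} gives
\begin{equation}\label{eq:kant}
\eta(\psi,J_R)=\frac{4\rho}{(1+\rho)^2},\qquad\rho=R^{\alpha+\beta-2},
\end{equation}
the classical Kantorovich bound for wrongly weighted least squares (see Bloomfield \& Watson, 1975). Thus $KL$ divergence is the best convex $\beta$-divergence, and it is fully efficient when $\alpha=1$. The behavior of dual divergence is also elementary to determine.

\begin{proposition}\label{prop:dual}
Under the Tweedie model of index $\alpha\ge1$, dual divergence of order $\alpha$ can be calibrated on $J$ by rescaling $m$ if and only if $\alpha=2$ and $\nu>2$. Its efficiency is then $1-2/\nu$.
\end{proposition}
\begin{proof}
For $\alpha<2$ we have $P_\mu(Y=0)>0$, and the cost is infinite at $v=0$ for every $m>0$. For $\alpha>2$, calibration requires $E_\mu Y^{1-\alpha}=(c\mu)^{1-\alpha}$ on $J$. The left side is finite by (\ref{eq:laplace}) and is analytic in $\mu$, so the identity would hold for all $\mu>0$. This fails as $\mu\to\infty$, since $y^{1-\alpha}$ dominates a positive multiple of $e^{-y}$ and $E_\mu e^{-Y}\ge e^{-c_0}$. For $\alpha=2$, the variable $1/Y$ is square integrable exactly when $\nu>2$. The calibrated score is then $1/v-\nu/((\nu-1)m)$, with $A=1/(\nu-1)$ and $B=\nu/((\nu-1)^2(\nu-2))$. Its efficiency is $A^2/B=1-2/\nu$.
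\end{proof}

\section{An optimal convex cost for the gamma model}
Let $\alpha=2$, and let $Z$ be a gamma variable with mean $1$ and shape $\nu$. For $\nu>2$ and $t>0$, put
$$\sigma(t)=\frac{E[(t-Z)_+Z^{-1}]}{E[(t-Z)_+Z^{-2}]}\in(0,t).$$
This is the mean of the law of $Z$ reweighted by $(t-z)_+z^{-2}$. These laws have monotone likelihood ratio in $t$, so $\sigma(t)$ is increasing. The equation
\begin{equation}\label{eq:tau}
\sigma(\tau)\,E\max(1,\tau/Z)=E(Z-\tau)_+
\end{equation}
therefore has a unique root $\tau>0$: its left side increases continuously from $0$ to $\infty$, and its right side decreases from $1$ to $0$. Write $\sigma=\sigma(\tau)$ and $\lambda=\sigma+\tau$, and define
\begin{equation}\label{eq:f}
f(z)=\sigma\max(1,\tau/z)-(z-\tau)_+=\begin{cases}\sigma\tau/z,&z\le\tau,\\ \lambda-z,&z\ge\tau.\end{cases}
\end{equation}
The function $f(v/m)/m$ is the derivative in $m$ of
\begin{equation}\label{eq:opt}
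\ell^*(v,m)=\begin{cases}\dfrac vm+\lambda\log\dfrac mv,&m\le v/\tau,\\[2ex]
\sigma\tau\,\dfrac mv+\tau-\sigma-\lambda\log\tau,&m\ge v/\tau.\end{cases}
\end{equation}
Up to constants, this is the Itakura-Saito divergence between $v$ and $\lambda m$, continued by a tangent line in the manner of Huber (1964).

\begin{theorem}\label{thm:gamma}
For the gamma model with shape $\nu$,
$$\eta^*((0,\infty))=\lim_{R\to\infty}\eta^*([1,R])=\eta_\nu,\qquad\text{where }\ \eta_\nu=\begin{cases}0,&\nu\le2,\\ \nu Ef(Z)^2,&\nu>2.\end{cases}$$
For $\nu>2$ the cost $\ell^*$ is convex and calibrated, and it attains this efficiency.
\end{theorem}
\begin{proof}
Let $L^2$ be the space of square integrable functions of $Z$. Let $\mathcal C$ be the cone of $g\in L^2$ such that $Eg(Z)=0$ and $zg(z)$ is non-increasing. For non-zero $g\in\mathcal C$, the score $\nu g(v/m)/m$ is non-decreasing in $m$ and calibrated on $(0,\infty)$. For this score, $2A-B$ has the constant value
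\begin{equation}\label{eq:Q}
Q(g)=\nu\left\{2E[g(Z)(1-Z)]-Eg(Z)^2\right\}=1-\nu E\big(g(Z)-1+Z\big)^2 .
\end{equation}

{\it Step 1: reduction to scale invariant costs.} We average over scales, as in the Hunt-Stein theorem (Lehmann \& Romano, 2005). Let $0<\eta<\lim_R\eta^*([1,R])$. For each positive integer $T$, Lemma \ref{lem:scalar} provides a calibrated score $\psi_T$ satisfying (\ref{eq:scalar}) on $[1,e^T]$. Put
$$g_{T,t}(z)=\nu^{-1}e^t\psi_T(e^tz,e^t)\quad(0\le t\le T),\qquad g_T=\frac1T\int_0^Tg_{T,t}\,dt .$$
Each $g_{T,t}$ has mean zero and satisfies $Q(g_{T,t})\ge\eta$. By (\ref{eq:bounds}), its squared norm is at most $4/\nu$. These three conditions define a closed, bounded, convex subset of $L^2$. Hence a subsequence of $g_T$ converges weakly to some $g$ with $Eg(Z)=0$ and $Q(g)\ge\eta$.

Fix $\delta>0$. Monotonicity of $\psi_T$ gives $e^\delta g_{T,t-\delta}(e^\delta z)\le g_{T,t}(z)$ for $\delta\le t\le T$. Integrating in $t$,
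$$e^\delta g_T(e^\delta z)-g_T(z)\le\frac1T\left\{e^\delta\int_{T-\delta}^Tg_{T,t}(e^\delta z)\,dt-\int_0^\delta g_{T,t}(z)\,dt\right\}.$$
On each compact subset of $(0,\infty)$, the right side has $L^2$ norm $O(1/T)$. Passing to the weak limit, $e^\delta g(e^\delta z)\le g(z)$ almost everywhere. Since this holds for each $\delta$, the distributional derivative of $zg(z)$ is non-positive. Thus $g\in\mathcal C$ after a change on a null set. Together with (\ref{eq:Q}) and $0\in\mathcal C$, this proves
$$\sup_{\mathcal C}Q\le\eta^*((0,\infty))\le\lim_{R\to\infty}\eta^*([1,R])\le\sup_{\mathcal C}Q .$$

{\it Step 2: maximizing $Q$.} Let $\nu\le2$ and $g\in\mathcal C$. If $g(z_0)>0$, then $g(z)\ge z_0g(z_0)/z$ on $(0,z_0]$, which contradicts $g\in L^2$. So $g\le0$, and $Eg(Z)=0$ gives $g=0$. Hence $\sup_{\mathcal C}Q=0$.

Let $\nu>2$. Then $f\in L^2$, and $Ef(Z)=0$ by (\ref{eq:tau}). The function $zf(z)$ is constant on $(0,\tau]$, and it decreases afterwards because $\tau>\lambda/2$. So $f\in\mathcal C$. Put
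$$r(z)=f(z)-(\lambda-z)=(\tau-z)_+(\sigma-z)/z .$$
The definition of $\sigma$ says that $E[r(Z)/Z]=0$. For $g\in\mathcal C$ it follows that
$$E[g(Z)r(Z)]=E\left[\big(Zg(Z)-\sigma g(\sigma)\big)(\sigma-Z)\frac{(\tau-Z)_+}{Z^2}\right]\ge0,$$
with equality for $g=f$. As $g$ has mean zero, $E[g(Z)(1-Z)]=E[g(Z)(\lambda-Z)]\le E[g(Z)f(Z)]$. Therefore
\begin{equation}\label{eq:proj}
Q(g)\le\nu Ef(Z)^2-\nu E\big(g(Z)-f(Z)\big)^2,
\end{equation}
with equality for $g=f$.
\end{proof}

For $\nu=3$, solving (\ref{eq:tau}) numerically gives $\tau\approx0.879$, $\sigma\approx0.189$ and $\eta_3\approx0.91$. The next result compares the optimum with dual divergence for all shapes.

\begin{proposition}
For $\nu>2$ we have $1-2/\nu<\eta_\nu<1$ and
$$1-\eta_\nu\le\frac{\nu^3}{4(\nu-1)(\nu-2)}\left(\frac{\sqrt e}2\right)^{\nu}.$$
As $\nu\downarrow2$, $\eta_\nu\sim\frac12(\nu-2)\log^2(\nu-2)$.
\end{proposition}
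\begin{proof}
Rescaled dual divergence corresponds to the positive multiples of $1/z-\nu/(\nu-1)\in\mathcal C$, none of which is $f$. Also $f(z)\not\equiv1-z$. The strict inequalities thus follow from (\ref{eq:proj}) and (\ref{eq:Q}).

With $r_0(z)=(1/2-z)_+^2/z$, the function $1-z+r_0(z)-Er_0(Z)$ belongs to $\mathcal C$. By (\ref{eq:Q}),
$$1-\eta_\nu\le\nu Er_0(Z)^2\le\frac{\nu}{16}E\left[Z^{-2}e^{\nu(1/2-Z)}\right],$$
and the right side equals the stated bound.

As $\nu\downarrow2$ we have $EZ^{-1}\to2$ and $EZ^{-2}\sim4/(\nu-2)$. Since $t-Z\le(t-Z)_+\le t$, we get $\sigma(t)\to0$ for fixed $t$, so $\tau\to\infty$ by (\ref{eq:tau}). The same inequalities then give $\sigma\sim(\nu-2)/2$, and (\ref{eq:tau}) becomes $E(Z-\tau)_+\sim(\nu-2)\tau$. The gamma tail satisfies $\log E(Z-\tau)_+\sim-2\tau$ and $E[Z(Z-\tau)_+]\sim\tau E(Z-\tau)_+$. Hence $\tau\sim-\frac12\log(\nu-2)$, and
$$\eta_\nu=-\nu E[Zf(Z)]=\nu\left\{E[Z(Z-\tau)_+]-\sigma E\max(Z,\tau)\right\}\sim2(\nu-2)\tau^2 .$$
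This is the stated asymptotic formula.
\end{proof}

Thus the loss $2/\nu$ of dual divergence can be made exponentially small for large $\nu$, and near the threshold its efficiency can be improved by an unbounded factor.

\subsection{Multiplicative updates}
The optimal cost admits closed form updates. Put $\chi(z)=f(z)+z$, which equals $z+\sigma\tau/z$ for $z\le\tau$ and $\lambda$ for $z\ge\tau$.

\begin{theorem}
Let $V$, $W$ and $H$ be positive, and let $X=WH$ be the current fit. The cost $\sum_{i,j}\ell^*(V_{ij},(WH)_{ij})$ does not increase under either of the updates
\begin{equation}\label{eq:mu}
H_{aj}\leftarrow H_{aj}\left(\frac{\sum_iW_{ia}V_{ij}X_{ij}^{-2}}{\sum_iW_{ia}\chi(V_{ij}/X_{ij})X_{ij}^{-1}}\right)^{1/2},\quad
W_{ia}\leftarrow W_{ia}\left(\frac{\sum_jH_{aj}V_{ij}X_{ij}^{-2}}{\sum_jH_{aj}\chi(V_{ij}/X_{ij})X_{ij}^{-1}}\right)^{1/2}.
\end{equation}
\end{theorem}
\begin{proof}
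We use the convex-concave majorization of F\'evotte \& Idier (2011). The derivative of $\ell^*(v,m)-v/m$ is $\chi(v/m)/m$. It decreases in $m$ because $z\chi(z)$ increases, so this difference is concave. Replace $H_{aj}$ by $u_{aj}H_{aj}$. Bound the concave part by its tangent at $X_{ij}$, and bound $v/m$ by Jensen's inequality with weights $W_{ia}H_{aj}/X_{ij}$. The cost is then at most
$$\text{constant}+\sum_{a,j}H_{aj}\left(N_{aj}/u_{aj}+D_{aj}u_{aj}\right),$$
with equality at $u\equiv1$. Here $N_{aj}$ and $D_{aj}$ are the numerator and denominator in the first update. The bound is minimized at $u_{aj}=(N_{aj}/D_{aj})^{1/2}$. Transposition gives the result for $W$.
\end{proof}

\section{A unified bound for the remaining models}
In this section $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\phi$ and may change between occurrences. We take $R$ sufficiently large.

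\begin{theorem}\label{thm:rates}
As $R\to\infty$,
$$\eta^*(J_R)\asymp\begin{cases}
R^{-(\alpha-1)}\log R,&1<\alpha<2,\\
R^{-(1-\nu/2)}\log R,&\alpha=2,\ \nu<2,\\
(\log\log R)^2/\log R,&\alpha=2,\ \nu=2,\\
R^{-\alpha/2}\log R,&\alpha>2.
\end{cases}$$
\end{theorem}

We prove the upper bounds in \S\ref{sec:upper} and construct matching costs in \S\ref{sec:lower}. The upper bounds have a common source. A score that is informative at a small mean must have a substantial positive part there. By convexity, this positive part persists at every larger mean, where it adds variance.

Note that $\mu/x$ is a constant multiple of $\mu^{2-\alpha}$, so $\mu/x\le C$ on $J_R$. Also, $\mu x$ is a constant multiple of $\mu^\alpha$.

\begin{lemma}\label{lem:tail}
For $\alpha>1$, $\mu\in J_R$ and $T\ge0$,
$$P_\mu(Y>Tx)\ge c\,(\mu/x)e^{-2T},\qquad E_\mu[Y^2;\,Y>Tx]\le C\mu^\alpha e^{-T/2}.$$
\end{lemma}
\begin{proof}
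By (\ref{eq:levy}), $P_\mu(Y>Tx)\ge1-\exp\{-\Pi_\mu(Tx,\infty)\}$, and
$$\Pi_\mu(Tx,\infty)\ge\frac{\mu}{x\Gamma(\kappa)}\int_{T+1}^{T+2}u^{\kappa-2}e^{-u}\,du\ge c\,(\mu/x)e^{-2T}.$$
The last quantity is bounded, which gives the first claim. Next, (\ref{eq:levy}) gives $E_\mu e^{Y/(2x)}=\exp(C\mu/x)\le C$. Tilting $P_\mu$ by $e^{Y/(2x)}$ doubles $x$ and produces $P_{2^\kappa\mu}$. Therefore $E_\mu[Y^2e^{Y/(2x)}]\le C(\mu^2+\mu^\alpha)\le C\mu^\alpha$, which gives the second claim.
\end{proof}

\subsection{The bound for all convex costs}\label{sec:upper}
By Lemma \ref{lem:scalar}, it suffices to bound $\eta>0$ for a calibrated $\psi$ satisfying (\ref{eq:scalar}) on $J_R$. Write $\psi_+$ and $\psi_-$ for its positive and negative parts, and put
$$M(\mu)=xE_\mu\psi_+(Y,\mu)=xE_\mu\psi_-(Y,\mu),\qquad\omega(s)=\frac s{\log(8/s)}\quad(0<s\le2).$$
The function $\omega$ is increasing. Split an expectation at $Y=Tx$, and apply the Cauchy-Schwarz inequality, Lemma \ref{lem:tail} and $B\le2A$. For a constant $C_1\ge1$, this gives
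$$A=-E_\mu[\psi Y]\le E_\mu[\psi_-Y]\le TM+C_1\sqrt A\,e^{-T/4}.$$
The choice $T=2\log(4C_1^2/A)$ is positive by (\ref{eq:bounds}) and makes the last term $A/2$. Hence
\begin{equation}\label{eq:M}
M(\mu)\ge c\,\omega(A(\mu))\qquad\text{for all }\mu\in J_R .
\end{equation}

Let $\mu_1<\mu_2$ be the endpoints of $J_R$. By (\ref{eq:score}) and $v\ge0$,
$$\frac{p_{\mu_1}(v)}{p_{\mu_2}(v)}\le\Lambda:=\exp\left(\frac1\phi\int_{\mu_1}^{\mu_2}\mu^{1-\alpha}\,d\mu\right).$$
Here $\Lambda\le C$ if $\alpha\ne2$, and $\Lambda=R^\nu$ if $\alpha=2$. Convexity gives $\psi_+(v,\mu_1)\le\psi_+(v,\mu_2)$, so
$$\big(E_{\mu_1}\psi_+(Y,\mu_1)\big)^2\le\Lambda E_{\mu_2}\psi(Y,\mu_2)^2\le4\Lambda I(\mu_2).$$
Combining this with (\ref{eq:M}) and $A\ge\eta/2$, we obtain
$$\omega(\eta/2)\le C\mu_1^{\alpha-1}\mu_2^{-\alpha/2}\Lambda^{1/2}\le CR^{-\gamma},$$
where $\gamma$ is $\alpha-1$, $1-\nu/2$ or $\alpha/2$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Suppose $\gamma>0$. Either $\eta\le R^{-\gamma}$ or $\log(16/\eta)\le C\log R$, and in both cases $\eta\le CR^{-\gamma}\log R$.

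When $\alpha=\nu=2$ the endpoints alone give no information, and we use all intermediate means. Now $x=\mu/2$ and $p_\mu(v)=4v\mu^{-2}e^{-2v/\mu}$. Fix $m\in[1,R]$ and put $q(v)=\psi_+(v,m)$. For $1\le\mu\le m$,
$$M(\mu)\le2\int_0^\infty q(v)\,v\,e^{-v/m}\;\mu^{-1}e^{-v/\mu}\,dv .$$
Square this, apply Jensen's inequality for the density $\mu^{-1}e^{-v/\mu}$, and use $\int_0^\infty\mu^{-2}e^{-v/\mu}d\mu=1/v$. The result is
$$\int_1^mM(\mu)^2\,\frac{d\mu}\mu\le4\int_0^\infty q(v)^2\,v\,e^{-2v/m}\,dv\le2B(m).$$
For $0\le t\le\log R$, it follows from (\ref{eq:scalar}) that
$$y(t):=\frac\eta2+\frac14\int_0^tM(e^s)^2\,ds\le\frac{\eta+B(e^t)}2\le A(e^t)\le2 .$$
By (\ref{eq:M}), $y'\ge c\,\omega(y)^2$ almost everywhere. Therefore
$$\log R\le C\int_{\eta/2}^2\frac{ds}{\omega(s)^2}\le\frac{C\log^2(16/\eta)}\eta .$$
Either $\eta\le1/\log R$ or $\log(16/\eta)\le C\log\log R$, and in both cases $\eta\le C(\log\log R)^2/\log R$. This proves all the upper bounds in Theorem \ref{thm:rates}.

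\subsection{Costs that attain the bound}\label{sec:lower}
To attain the logarithmic factors, we place the negative part of the score far in the right tail of the noise. Let $q$ be bounded and non-increasing, with $\bar q(\mu)=E_\mu q(Y)>0$. Note that $\bar q$ is non-increasing. Let $t(m)$ be non-decreasing, and suppose that $h(m)=\bar q(m)/P_m(Y>t(m))$ is non-increasing. Then
\begin{equation}\label{eq:thr}
\psi_1(v,m)=q(v)-h(m)\mathbf 1\{v>t(m)\}
\end{equation}
is non-decreasing in $m$ and has $E_\mu\psi_1(Y,\mu)=0$. Its quantities (\ref{eq:AB}) satisfy
\begin{equation}\label{eq:thrAB}
A_1\ge\bar q\,(t-\mu)_+,\qquad B_1\le C\mu^\alpha\left(E_\mu q(Y)^2+h\bar q\right).
\end{equation}
For the first inequality, note that $A_1=-\mathrm{Cov}_\mu(q(Y),Y)+\bar q\,(E_\mu[Y\mid Y>t]-\mu)$. The covariance is non-positive, and the conditional mean is at least $\max(t,\mu)$. The second follows from $h^2P_\mu(Y>t)=h\bar q$.

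When two scores are added, their values of $A$ add, and $B$ is at most twice the sum of their values of $B$. Recall also that $\psi_{KL}$ has $A=\phi\mu^{\alpha-1}$ and $B=A^2$. In each case below we conclude by (\ref{eq:suff}).

\subsubsection{Compound Poisson model}
Let $1<\alpha<2$. Take $q=1$ and the constant threshold $t=T\,x(1/R)$, where $T=\frac14(\alpha-1)\log R$. Then $t\asymp R^{1-\alpha}\log R$, and $h$ is non-increasing by stochastic monotonicity. Put $\psi=\psi_1+\psi_{KL}$. Since $\mu\le Cx$,
$$A\ge(t-\mu)_++cx\ge c(t+x).$$
Lemma \ref{lem:tail} gives $h\le C(x/\mu)e^{2t/x}$, so $B\le Cx^2e^{2t/x}$. If $x\ge t$, this is at most $Cx$, because $x\le C$ on $J_R$. If $x<t$, it is at most $Ct^2e^{2T}=Ct^2R^{(\alpha-1)/2}\le Ct$. Thus $B\le CA$, and $\eta(\psi,J_R)\ge cR^{1-\alpha}\log R$.

\subsubsection{Gamma model}
Let $\alpha=2$ and $\nu\le2$. Take $q(v)=\min(1,1/v)$ and $t(m)=Tm$, where $P(Z>T)=\zeta$ for a small $\zeta$ chosen below. Then $T\asymp\log(1/\zeta)$, and $h=\bar q/\zeta$ is non-increasing. For $\mu\ge1$ we have $q(\mu z)\ge q(z)/\mu$, so $\mu\bar q\ge c$. By (\ref{eq:thrAB}),
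\begin{equation}\label{eq:gam}
A_1\ge cT\mu\bar q\ge cT,\qquad B_1\le C\left\{\mu^2E_\mu q(Y)^2+(\mu\bar q)^2/\zeta\right\}.
\end{equation}

If $\nu=2$, then $\mu\bar q\le EZ^{-1}=2$ and $\mu^2E_\mu q(Y)^2=E\min(\mu^2,Z^{-2})\le C\log R$. Choose $\zeta=1/\log R$. Then $B_1\le C\log R\le C(\log R/T)A_1$, so
$$\eta(\psi_1,J_R)\ge cT^2/\log R\ge c(\log\log R)^2/\log R .$$

If $\nu<2$, the bound $p_\mu(v)\le C\mu^{-\nu}v^{\nu-1}$ gives $E_\mu q(Y)^2\le C\mu^{-\nu}$. Fix $s$ and $\beta$, depending only on $\nu$, with
$$\nu/2<s<\min(1,\nu),\qquad1-\nu/2<\beta<\min(1,2-\nu).$$
Put $\varepsilon=R^{\nu/2-1}$ and $\zeta=R^{\nu/2-s}$. Since $q(v)\le v^{-s}$, we have $\mu\bar q\le CR^{1-s}$, that is, $\varepsilon\mu\bar q/\zeta\le C$. The score
\begin{equation}\label{eq:psi2}
\psi_2(v,m)=v^{\beta-1}-m^{\beta-1}EZ^{\beta-1}
\end{equation}
is increasing in $m$ because $\beta<1$, and is calibrated because $2(1-\beta)<\nu$. By scaling, its values of $A$ and $B$ are positive constants times $\mu^\beta$ and $\mu^{2\beta}$. For $\psi=\varepsilon\psi_1+R^{-\beta}\psi_2$, inequality (\ref{eq:gam}) yields
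$$A\ge c\left\{\varepsilon T\mu\bar q+(\mu/R)^\beta\right\},\qquad B\le C\left\{(\mu/R)^{2-\nu}+\varepsilon\mu\bar q+(\mu/R)^{2\beta}\right\}\le CA .$$
Hence $\eta(\psi,J_R)\ge c\varepsilon T\ge cR^{\nu/2-1}\log R$.

\subsubsection{Inverse Gaussian and other stable models}
Let $\alpha>2$ and take $q(v)=e^{-v}-e^{-c_0}$. By (\ref{eq:laplace}), $\bar q$ is positive and continuous, and $\bar q\sim c_0e^{-c_0}x^{\kappa-1}$ as $\mu\to\infty$. Hence $c\mu/x\le\bar q\le C\mu/x$ for all $\mu\ge1$. Take the constant $h=R^{\alpha/2-1}$, and define $t(m)$ by
$$P_m(Y>t(m))=\bar q(m)/h .$$
The right side decreases in $m$ while $P_m$ increases stochastically, so $t$ is non-decreasing. Lemma \ref{lem:tail} gives $e^{-2t/x}\le C/h$. Since $\mu\le Cx$, it follows that $t-\mu\ge cx\log R$. By (\ref{eq:thrAB}),
$$A_1\ge c\mu\log R,\qquad B_1\le C(\mu^\alpha+h\mu^2).$$
For $\psi=R^{-\alpha/2}\psi_1+R^{1-\alpha}\psi_{KL}$ and $1\le\mu\le R$, we obtain
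\begin{align*}
A&\ge c\left\{R^{-\alpha/2}\mu\log R+(\mu/R)^{\alpha-1}\right\},\\
B&\le C\left\{(\mu/R)^\alpha+R^{-\alpha/2-1}\mu^2+(\mu/R)^{2\alpha-2}\right\}\le CA .
\end{align*}
Hence $\eta(\psi,J_R)\ge cR^{-\alpha/2}\log R$. This completes the proof of Theorem \ref{thm:rates}. \qed

\section{Applications}
Power spectrograms are commonly modeled with exponential noise, $\nu=1$, and have a wide dynamic range (F\'evotte et al., 2009). By Theorem \ref{thm:rates}, every calibrated convex cost then has a worst-case variance inflation of order at least $\sqrt R/\log R$. By (\ref{eq:kant}), the inflation for $KL$ divergence is about $R/4$. The dual family remains useful here if its order is chosen from the shape of the noise. The score (\ref{eq:psi2}) is that of a rescaled dual divergence of order $2-\beta$, and by (\ref{eq:suff}) its efficiency is at least a constant times $R^{-\beta}$. Thus, for $\nu<2$, orders just below $1+\nu/2$ come arbitrarily close to the optimal exponent.

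Averaging independent exponential replicates raises the shape to the number of replicates. For the average of two, no convex cost has an efficiency bounded away from zero as $R$ grows. For the average of three, the cost (\ref{eq:opt}) has efficiency about $0.91$ whatever the range. Similarly, where the gamma model with $\nu>2$ is appropriate for electromyography data, the setting of Devarajan \& Cheung (2014), this cost keeps the convexity, scale invariance and closed form updates of dual divergence and is strictly more efficient.

\section{Conclusions}
This paper determined how far the convex approach to NMF can be improved under each Tweedie model for non-negative data. For gamma noise with shape above two, the exact optimum is attained by a linearly continued Itakura-Saito divergence. For all other non-Poisson models, no calibrated convex cost retains a fixed fraction of the Fisher information, and the best rate of decay was found up to constants. These are worst-case statements about a single entrywise cost fixed before the data are seen, with $\alpha$ and $\phi$ known. They do not restrict non-convex costs such as the likelihood, or procedures that reweight the entries using a preliminary fit.

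\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bloomfield, P. \& Watson, G.S. (1975). The inefficiency of least squares. {\it Biometrika}, 62, 121--128.
\item Compton, S. \& Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Devarajan, K. (2019). Non-negative matrix factorization based on generalized dual divergence. arXiv:1905.07034.
\item Devarajan, K. \& Cheung, V.C.K. (2014). On nonnegative matrix factorization algorithms for signal-dependent noise with application to electromyography data. {\it Neural Computation}, 26, 1128--1168.
\item Feng, O.Y., Kao, Y.-C., Xu, M. \& Samworth, R.J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.
\item F\'evotte, C., Bertin, N. \& Durrieu, J.-L. (2009). Nonnegative matrix factorization with the Itakura-Saito divergence: with application to music analysis. {\it Neural Computation}, 21, 793--830.
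\item F\'evotte, C. \& Idier, J. (2011). Algorithms for nonnegative matrix factorization with the $\beta$-divergence. {\it Neural Computation}, 23, 2421--2456.
\item Godambe, V.P. (1960). An optimum property of regular maximum likelihood estimation. {\it Annals of Mathematical Statistics}, 31, 1208--1211.
\item Hood, J. \& Schein, A. (2026). Near-universal multiplicative updates for nonnegative einsum factorization. arXiv:2602.02759.
\item Huber, P.J. (1964). Robust estimation of a location parameter. {\it Annals of Mathematical Statistics}, 35, 73--101.
\item James, E.S., Hobolth, A. \& Pelizzola, M. (2026). MM-algorithms for traditional and convex NMF with Tweedie and Negative Binomial cost functions and empirical evaluation. arXiv:2603.09601.
\item J\o rgensen, B. (1997). {\it The Theory of Dispersion Models}. Chapman \& Hall.
\item Lehmann, E.L. \& Romano, J.P. (2005). {\it Testing Statistical Hypotheses}, 3rd edition. Springer.
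\item van der Vaart, A.W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\end{list}
\end{document}
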